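\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toP}{\xrightarrow{\mathbb{P}}}

\begin{document}

\title{\bf A Short Proof of Consistency for Regression Adjustment with
Model-Free Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When units interfere through a network, the Global Average Treatment Effect
(GATE) can be estimated by regressing outcomes on automatically generated
graph features. Han and Ugander (2023) prove that a LASSO estimator of this
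kind is consistent under a restricted eigenvalue condition. We give a short,
self-contained proof. It writes down one inequality, deletes one term if the
estimation error lies inside the restricted eigenvalue cone, and deletes the
other if it lies outside. The only probabilistic input is the trace of a
projection. The proof allows correlated, non-Gaussian errors and any penalty
with $\lambda\to0$ and $n\lambda\to\infty$. We also show that, for Gaussian
errors, a least squares refit is consistent when features are selected within
each treatment arm, and that it can be inconsistent when the arms are pooled
for selection.
\end{abstract}

\section{Introduction}

In an experiment on a social network, treating one unit can change the
outcomes of others, and a difference in means then misses part of the effect
of treating everyone. \citet{aronow2017} handle such interference through
exposure mappings specified by the analyst. \citet{chin2019} regresses
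outcomes on known features of the graph and the assignment, and extrapolates
to global treatment and global control. \citet{han2023} generate the features
automatically and choose among them with the LASSO \citep{tibshirani1996}.
Their main theorem says that the resulting estimator is consistent. Its proof
rests on the standard LASSO error bound
\citep{bickel2009,buhlmann2011,wainwright2019}; see \citet{lu2026} for a
recent exposition. That argument bounds the largest correlation between a
feature and the noise, tunes the penalty to dominate it, deduces that the
estimation error lies in a cone, and then solves an inequality in which the
error appears on both sides. The fixed-dimensional consistency theorem of
\citet{knight2000} is not a substitute, since it needs a nonsingular limiting
Gram matrix, which a restricted eigenvalue condition does not supply.

In this article, we prove the theorem without those four steps. The LASSO fits
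the data, and its $\ell_1$ norm barely exceeds that of the true coefficients.
The first fact controls the error inside the cone and the second controls it
outside, so we never need to find out where the error lies. Each ingredient has
a precedent. Reading these two facts off one inequality is the classical
convergence argument for Tikhonov regularization. The closest version is
Proposition~7 of \citet{grasmair2008}, which treats a fixed operator and
finishes by compactness. \citet[Proposition~1]{dalalyan2017} project the noise
onto the span of the features to bound prediction error.
\citet[Theorem~1]{belloni2013} use a split between the inside and the outside
of a cone, with a penalty that dominates the noise. Our contribution is to
observe that together these devices replace the standard argument. We first
fix the setup and the covariates, then define the estimator and state the
results, and end with a discussion. The proofs are in
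Appendix~\ref{app:proofs}.

\section{Setup}

An experiment is run on the $n$ nodes of a graph $G$. The assignments
$W_1,\dots,W_n$ are i.i.d.\ Bernoulli$(p)$ with $0<p<1$. Arm $a\in\{0,1\}$
consists of the $n_a$ units with $W_i=a$. Under an assignment vector $w$, unit
$i$ has potential outcome
\[
  Y_i(w)=f_{w_i}(i,w,G)+\epsilon_i ,
\]
and we observe $Y_i(W)$. The estimand is the GATE,
\[
  \tau=\frac1n\sum_{i=1}^n\E[Y_i(\mathbf 1)-Y_i(\mathbf 0)].
\]
All limits are taken as $n\to\infty$. Since $\tau$ may vary with $n$,
consistency of $\hat\tau$ means $\hat\tau-\tau\toP0$.

\begin{assumption}[Errors]\label{as:errors}
$\E[\epsilon\mid W]=0$ and $\E[\epsilon\epsilon^T\mid W]\preceq\sigma^2I$ for
a constant $\sigma$.
\end{assumption}

The proof in \citet{han2023} uses independent $N(0,\sigma^2)$ errors, which
are a special case. The assumption also admits errors of bounded variance that
are each correlated with a bounded number of others.

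\section{Model-free covariates}

The post-ReFeX-LASSO procedure of \citet{han2023} builds candidate features
with ReFeX \citep{henderson2011}. It starts from base features, such as the
fraction $\rho_i$ of neighbors of $i$ that are treated, and aggregates them
over neighborhoods a prescribed number of times. No outcomes are used at this
stage. The result is a vector $u_i(w)\in\R^M$ for each unit and assignment,
where $M$ is set by the analyst's choices and does not depend on $n$. We write
$u^j(w)\in\R^n$ for the $j$th feature across units and
$\bar u(w)=\frac1n\sum_iu_i(w)$.

\begin{assumption}[Linear interference]\label{as:linear}
There are fixed vectors $\beta_0,\beta_1\in\R^M$, supported on a set $S$ of
size $s$, such that $f_a(i,w,G)=\beta_a^Tu_i(w)$ for $a=0,1$.
\end{assumption}

This is the model of \citet[Section~4.3]{han2023}.
Assumptions~\ref{as:errors} and~\ref{as:linear} are in force throughout. An
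intercept is treated as a constant feature.

\section{Inference with model-free covariates}

We first define the estimator, then explain why selection is done within arms,
and finally state the consistency results.

\subsection{Estimation}

Let $U^a$ be the $n_a\times M$ matrix with rows $u_i(W)^T$ for the units in
arm $a$, and let $y^a$ collect their outcomes. For penalties $\lambda_a>0$,
take any
\begin{equation}\label{eq:lasso}
  \hat\beta_a\in\operatorname*{argmin}_{b\in\R^M}
  \Big\{\frac1{2n_a}\|y^a-U^ab\|_2^2+\lambda_a\|b\|_1\Big\},
\end{equation}
and set
\begin{equation}\label{eq:tauhat}
  \hat\tau=\hat\beta_1^T\bar u(\mathbf 1)-\hat\beta_0^T\bar u(\mathbf 0).
\end{equation}
This is the estimator analyzed in the proof of \citet[Appendix~A]{han2023}.
That proof takes
\begin{equation}\label{eq:theirs}
  \lambda_a=2C\sigma\Big(\sqrt{2\log M/n_a}+\delta\Big),
\end{equation}
with $C$ as in Theorem~\ref{thm:main}, and it needs $\delta\to0$ and
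$n\delta^2\to\infty$.

\subsection{Selection properties}

The main text of \citet{han2023} describes a different estimator from the one
in their proof. It selects features by a single LASSO of the outcome on $w$
and the features, pooling the arms, and then refits by least squares in each
arm. The refit can be accommodated (Proposition~\ref{prop:refit}). The pooling
cannot, because slopes in the two arms may cancel.

\begin{example}[Pooled selection]\label{ex:pooled}
Let $G$ consist of $n/2$ disjoint edges, let $p\ne1/2$, and let the features
be $1$ and $\rho_i$. With i.i.d.\ standard normal errors independent of $W$,
put
\[
  Y_i(w)=(w_i-p)(\rho_i-p)+\epsilon_i,
  \qquad\text{so that}\qquad \tau=1-2p\ne0 .
\]
The features are bounded by one. In each arm $(U^a)^TU^a/n_a$ converges to the
positive definite matrix
$\left(\begin{smallmatrix}1&p\\p&p\end{smallmatrix}\right)$, so the design
conditions of Theorem~\ref{thm:main} below hold.

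Since $W_i$ and $\rho_i$ are independent with mean $p$, the variables $Y_i$,
$Y_iW_i$ and $Y_i\rho_i$ have mean zero. Different edges are independent, so
the three sample means are $O_{\Prob}(n^{-1/2})$. Let $m$ be the largest of
their absolute values. The pooled LASSO criterion at $b$ exceeds its value at
$0$ by at least $(\lambda-m)\|b\|_1$. If $\sqrt n\lambda\to\infty$, as in
\eqref{eq:theirs}, then nothing is selected with probability tending to one.
The refitted estimate is then zero, or the difference in means if intercepts
are restored. In both cases it tends to $0$ rather than to $\tau$.
\end{example}

The consistency theorem must therefore be read with selection within arms, as
in its original proof.

\subsection{Consistency}

The following contains Theorem~4.3 of \citet{han2023}, with the conventions of
their proof made explicit.

\begin{theorem}\label{thm:main}
Suppose that for a constant $C$,
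\begin{equation}\label{eq:norm}
  \max_{1\le j\le M}\frac{\|u^j(w)\|_2}{\sqrt n}\le C
  \qquad\text{for } w=\mathbf 0,\mathbf 1,
\end{equation}
and that for a constant $\kappa>0$, with probability tending to one, $U^0$ and
$U^1$ satisfy the $(\kappa;3)$-RE condition over $S$. If $\lambda_a\toP0$ and
$n_a\lambda_a\toP\infty$ for $a=0,1$, then $\hat\beta_a\toP\beta_a$ and
$\hat\tau$ is consistent for $\tau$.
\end{theorem}

The proof opens Appendix~\ref{app:proofs}. The restricted eigenvalue (RE)
condition goes back to \citet{bickel2009}, and we use it in the same form as
\citet{han2023}.

\begin{definition}
An $N\times M$ matrix $X$ satisfies the $(\kappa;3)$-RE condition over $S$ if
$\|X\Delta\|_2^2/N\ge\kappa\|\Delta\|_2^2$ for every $\Delta$ in the cone
$\{\Delta:\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\}$.
\end{definition}

Han and Ugander apply the column bound both at the observed assignment and at
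$\mathbf 0$ and $\mathbf 1$; we need only the latter two. The penalties
\eqref{eq:theirs} satisfy our conditions. So do penalties that depend on the
outcomes, such as those chosen by cross-validation within
$[\log n/n,\,1/\log n]$.

Two further results complement the theorem, and neither is used in its proof.
The first holds at each sample size, so it allows $M$, $s$ and the
coefficients to vary with $n$.

\begin{proposition}\label{prop:rate}
Suppose that \eqref{eq:norm} holds and that the penalties depend on the data
only through $W$. Whenever $U^0$ and $U^1$ satisfy the $(\kappa;3)$-RE
condition over $S$,
\[
  \E\big[\,|\hat\tau-\tau|\;\big|\;W\big]\le
  C\sum_{a=0,1}\Big(\frac{2\sigma^2M}{n_a\lambda_a}
  +\frac{9s\lambda_a}{2\kappa}\Big).
\]
\end{proposition}

Penalties of order $\sqrt{M/(sn)}$ give an error of order $\sqrt{sM/n}$. The
bounds displayed in \citet{han2023} give $\sqrt{sM\log M/n}$ at best, so with
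this penalty we cover every growth rate of $M$ and $s$ that they allow.

The second result concerns refitting. Let $\tilde\beta_a$ be the least squares
fit in arm $a$ on the support of $\hat\beta_a$, extended by zeros. For it to be
defined, we choose a solution of \eqref{eq:lasso} whose selected columns are
linearly independent; one always exists \citep{tibshirani2013}. Let
$\tilde\tau$ be \eqref{eq:tauhat} with $\tilde\beta_a$ in place of
$\hat\beta_a$.

\begin{proposition}\label{prop:refit}
In the setting of Theorem~\ref{thm:main}, suppose that the errors are jointly
Gaussian given $W$ and that the penalties depend on the data only through $W$.
Then $\tilde\tau$ is consistent for $\tau$.
\end{proposition}

\citet{belloni2013} analyze such refits in high dimensions under an additional
sparse eigenvalue condition. With $M$ fixed, we need no such condition, even
when the selected features are nearly collinear.

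\section{Discussion}

We have derived the consistency theorem of \citet{han2023} from one trace and
one inequality. The standard proof takes place on the event
$\lambda_a\ge2\|(U^a)^T\epsilon^a/n_a\|_\infty$, where $\epsilon^a$ holds the
errors of arm $a$. Without that event there is no tail bound, union bound or
calibration of the penalty, and nothing to prove about the cone. The event is
not present in disguise. For independent $N(0,\sigma^2)$ errors, nonempty $S$
and $n^{-1}\ll\lambda_a\ll n^{-1/2}$, its probability tends to zero, while
Theorem~\ref{thm:main} still applies.

Some limitations remain. First, when $M$ grows, Proposition~\ref{prop:rate}
needs $n\lambda_a/M\to\infty$. For sub-Gaussian errors and large $M$, the
standard argument permits smaller penalties and gives sharper $\ell_1$ bounds.
Second, our treatment of the refit uses Gaussian errors. Third, a guarantee for
pooled selection would need a further assumption that rules out the
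cancellation in Example~\ref{ex:pooled}.

\appendix

\section{Proofs}\label{app:proofs}

We treat one arm at a time. Write $X=U^a$ and $N=n_a$, and drop the index $a$
elsewhere, so that $y=X\beta+\epsilon$. Let $P$ be the orthogonal projection
onto the column space of $X$, and put
\[
  \|v\|_N=\|v\|_2/\sqrt N,\qquad \Delta=\hat\beta-\beta,\qquad
  r=\|P\epsilon\|_N .
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The projection $P$ is a function of $W$ and has rank at most $M$, so
\begin{equation}\label{eq:trace}
  \E[Nr^2\mid W]
  =\operatorname{tr}\big(P\,\E[\epsilon\epsilon^T\mid W]\big)\le\sigma^2M .
\end{equation}
Hence $r^2/\lambda=Nr^2/(N\lambda)\toP0$, and so also $r\toP0$.

By Pythagoras,
$\|y-Xb\|_N^2=\|X(b-\beta)-P\epsilon\|_N^2+\|\epsilon-P\epsilon\|_N^2$.
Comparing the criterion \eqref{eq:lasso} at $\hat\beta$ and at $\beta$
therefore gives
\begin{equation}\label{eq:key}
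  \|X\Delta-P\epsilon\|_N^2+2\lambda\|\hat\beta\|_1
  \le r^2+2\lambda\|\beta\|_1 .
\end{equation}
If $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$, delete the second term on the left.
When the RE condition holds, we get
\[
  \sqrt\kappa\,\|\Delta\|_2\le\|X\Delta\|_N
  \le r+\sqrt{r^2+2\lambda\|\beta\|_1}.
\]
If $\|\Delta_{S^c}\|_1>3\|\Delta_S\|_1$, delete the first term instead. Since
$\beta$ vanishes off $S$, we get
\[
  \|\Delta\|_2\le\|\Delta\|_1
  \le2\big(\|\Delta_{S^c}\|_1-\|\Delta_S\|_1\big)
  \le2\big(\|\hat\beta\|_1-\|\beta\|_1\big)\le r^2/\lambda .
\]
Both bounds tend to zero in probability, so $\hat\beta_a\toP\beta_a$ in each
arm.

Finally, $\tau=\beta_1^T\bar u(\mathbf 1)-\beta_0^T\bar u(\mathbf 0)$, and by
\eqref{eq:norm} the entries of $\bar u(\mathbf 0)$ and $\bar u(\mathbf 1)$ lie
in $[-C,C]$. Thus
\begin{equation}\label{eq:gate}
  |\hat\tau-\tau|\le
  C\big(\|\hat\beta_1-\beta_1\|_1+\|\hat\beta_0-\beta_0\|_1\big),
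\end{equation}
which tends to zero in probability.
\end{proof}

The next proof follows the variational inequality method of regularization
theory (\citealp[Proposition~8]{grasmair2008}; \citealp{burger2013}).

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Put $x=\|X\Delta\|_N$ and $L=\sqrt{s/\kappa}$. Then
\[
  \|\Delta\|_1-2\big(\|\hat\beta\|_1-\|\beta\|_1\big)
  \le3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\le3Lx .
\]
The first step is the triangle inequality on $S$. For the second, the middle
expression is negative outside the cone, while inside it
$\|\Delta_S\|_1\le\sqrt s\|\Delta\|_2\le Lx$. Expanding the square in
\eqref{eq:key} and using Cauchy--Schwarz gives
$2\lambda(\|\hat\beta\|_1-\|\beta\|_1)\le2rx-x^2$. Therefore
\[
  \lambda\|\Delta\|_1\le(2r+3\lambda L)x-x^2
  \le\big(r+\tfrac32\lambda L\big)^2\le2r^2+\tfrac92\lambda^2L^2 .
\]
Divide by $\lambda$ and apply \eqref{eq:trace} and \eqref{eq:gate}.
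\end{proof}

For the refit we separate the possible sign patterns of the LASSO, as in
\citet{lee2016}.

\begin{proof}[Proof of Proposition~\ref{prop:refit}]
Condition on $W$. Call $z\in\{-1,0,1\}^M$ admissible if its support $A$
contains that of $\beta$ and the columns of $X_A$ are linearly independent. For
such $z$, define
\[
  Z=(X_A^TX_A)^{-1}X_A^T\epsilon,\qquad c=N\lambda(X_A^TX_A)^{-1}z_A .
\]
Here $Z$ is a centered Gaussian vector and $c$ is constant. When $\hat\beta$
has sign vector $z$, differentiating \eqref{eq:lasso} in the coordinates of
$A$ gives $X_A^T(y-X_A\hat\beta_A)=N\lambda z_A$. Hence
\[
  \hat\beta_A-\beta_A=Z-c,\qquad \tilde\beta_A-\beta_A=Z,
\]
and $\tilde\beta-\beta$ vanishes off $A$.

Fix $t>0$, and let $\eta>0$ be smaller than every nonzero $|\beta_j|$. If
$\|\Delta\|_2\le\eta$, then the sign vector of $\hat\beta$ is admissible. If
also $\|\tilde\beta-\beta\|_\infty>t$, then for some admissible $z$ and some
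$j\in A$,
\[
  |Z_j|>t\quad\text{and}\quad|Z_j-c_j|\le\eta .
\]
For fixed $z$ and $j$, this event has probability zero if $Z_j$ has variance
zero. Otherwise, whatever its variance, the density of $Z_j$ at $v\neq0$ is at
most $1/(\sqrt{2\pi e}\,|v|)\le1/(4|v|)$, so the event has probability at most
$\eta/(2t)$. Summing over the at most $M3^M$ pairs $(z,j)$ and averaging over
$W$,
\[
  \Prob\big(\|\tilde\beta-\beta\|_\infty>t\big)
  \le\Prob\big(\|\Delta\|_2>\eta\big)+\frac{M3^M\eta}{2t}.
\]
Let $n\to\infty$, using Theorem~\ref{thm:main}, and then let $\eta\to0$. This
gives $\tilde\beta_a\toP\beta_a$ in each arm. The bound \eqref{eq:gate} holds
equally for $\tilde\tau$ and $\tilde\beta_a$, which completes the proof.
\end{proof}

\end{document}
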